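# Anisotropic Heat-Trace Ceilings, Sharp Level-by-Level Glauber Floors, and Jackson Inequalities for Frustrated Ising Systems under Spectral Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an Ising measure on $\{-1,+1\}^n$ with couplings $J$ of arbitrary signs and an arbitrary external field, and suppose that some diagonal shift $A=J+D$ satisfies $0\preceq A\prec I_n$. The heat-bath generator $L_G$ is known to have spectral gap at least $1-\lambda_{\max}(A)$. We ask what the other eigenvalues of $A$ say about the other eigenvalues of $L_G$. First, we prove that $\operatorname{tr}e^{tL_G}\le\det(I_n-e^{-t(I_n-A)})^{-2}$ for all $t>0$. The right side is the squared heat trace of the Ornstein–Uhlenbeck process with drift matrix $I_n-A$. Every Glauber eigenvalue is also at least one third of the corresponding Ornstein–Uhlenbeck eigenvalue, and this factor tends to one for slow modes. Second, under the same hypothesis, the squared $L^2$ distance from any $f$ to the polynomials of degree less than $j$ is at most $\mathcal E_G(f,f)/(j(1-\lambda_{\max}(A)))$, where $\mathcal E_G$ is the heat-bath Dirichlet form. Third, we extend this Jackson inequality to the weaker condition $\lambda_{\max}(\tanh J)<1$, at the price of a larger Dirichlet form. Fourth, Curie–Weiss blocks show that the heat-bath Jackson constant is optimal at every degree, and that the Ornstein–Uhlenbeck eigenvalue comparison is optimal up to the factor three.

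**Keywords:** Ising model, Glauber spectrum, Hubbard–Stratonovich transform, heat trace, Caffarelli contraction, Jackson inequality.

**MSC 2020:** 82B20, 60J27, 60E15, 41A17.

## 1 Introduction

For a symmetric matrix $J\in\mathbb R^{n\times n}$ and a field $h\in\mathbb R^n$, let

$$\mu(\sigma)\propto\exp\Big(\tfrac12\sigma^\top J\sigma+\langle h,\sigma\rangle\Big),\qquad L_Gf=\sum_{i=1}^n\big(\mathbb E_\mu[f\mid\sigma_{-i}]-f\big)$$

be the Ising measure and its continuous-time heat-bath generator. The Dirichlet form is $\mathcal E_G(f,f)=\sum_i\mathbb E\operatorname{Var}(f\mid\sigma_{-i})$. Adding a diagonal matrix $D$ to $J$ does not change $\mu$. We call $A=J+D$ *admissible* if $0\preceq A\prec I_n$. An admissible shift exists whenever $\lambda_{\max}(J)-\lambda_{\min}(J)<1$.

Using the Hubbard–Stratonovich decomposition, as in Bauerschmidt and Bodineau [2], Eriksson [1] derives the covariance ceiling $\operatorname{Cov}(\sigma)\preceq(I_n-A)^{-1}$, a free-energy bound involving $\det(I_n-A)$, and the gap bound $1-\lambda_{\max}(A)$ of Eldan, Koehler and Zeitouni [3]. The two static bounds use all eigenvalues of $A$, while the dynamical bound uses one. This suggests a question: *does the Gaussian model with precision matrix $I_n-A$ control the entire Glauber spectrum?*

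We answer it with four theorems.

1. *Anisotropic comparison (Theorem 2.2).* For admissible $A$, the Glauber heat trace is at most the square of the Gaussian one, with no rescaling of time. Individual eigenvalues compare within a factor three.
2. *Sharp Jackson inequality (Theorem 3.2).* For admissible $A$, subtracting the best polynomial of degree less than $j$ improves the Poincaré constant $(1-\lambda_{\max}(A))^{-1}$ by a factor $j$.
3. *One-sided extension (Theorem 4.1).* A Jackson inequality for a larger Dirichlet form holds whenever $\lambda_{\max}(\tanh J)<1$.
4. *Sharpness (Theorem 5.1).* The eigenvalue comparison in item 1 cannot hold with a constant above one, and the constant in item 2 is optimal for each $j$.

The closest earlier work is by Chandrasekaran, Gaitonde, Moitra and Vasilyan [4]. They obtain low-degree approximation for high-temperature graphical and Ising models from localization schemes, and show that the Glauber eigenvalues grow with the level as they do for product measures. That phenomenon is theirs, and the contribution of Theorem 3.2 is the optimal constant. A bound depending only on the level cannot distinguish one nearly critical direction of $A$ from many, whereas Theorem 2.2 does. Koehler, Lee and Vuong [5] prove higher-order gaps for Ising models with a few large eigenvalues. For the first eigenvalue, Guo, Spielman and Zhang [6] prove the stronger bound $1-\lambda_{\max}(\tanh J)$, which we do not improve.

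In $\mathbb R^n$, Milman [7] deduced Gaussian spectral comparison from Caffarelli's contraction theorem [8], and we use his result. Our Lemma 3.1 adapts the heat-flow monotonicity of Klartag and Putterman [9] and its application to polynomial approximation under strongly log-concave measures, announced by Bizeul and Klartag (see [10]). Our task is to find deformations of $L^2(\mu)$ that replace the heat flow on the cube.

### Notation and Preliminaries

The eigenvalues of $A$ are $a=a_1\ge\dots\ge a_n$, and those of $-L_G$ are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{2^n-1}$. For $C\succ0$ with eigenvalues $c_i$, let $\gamma_0(C)\le\gamma_1(C)\le\cdots$ list the numbers $\sum_iq_ic_i$, $q\in\mathbb N_0^n$, with multiplicity. This is the Ornstein–Uhlenbeck spectrum with drift matrix $C$, and

$$\sum_ke^{-t\gamma_k(C)}=\det(I_n-e^{-tC})^{-1}.$$

We identify a function $f$ on the cube with its multilinear extension, and write $f_S$ for its mixed partial derivative in the variables $S\subseteq[n]$. Let $\mathcal P_{<j}$ be the polynomials of degree less than $j$. Let $\Pi_j$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal P_{<j}^\perp$.

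We use two standard facts.

**(P1) Caffarelli–Milman comparison [7, 8].** Suppose $\nabla^2W\succeq C\succ0$ on $\mathbb R^n$. The operator on $L^2(e^{-W})$ with form $\int|\nabla g|^2e^{-W}$ has discrete spectrum, and its $k$-th eigenvalue is at least $\gamma_k(C)$.

**(P2) Trace inequalities [11, Ch. 8].** On symmetric matrices, $H\mapsto\operatorname{tr}e^{-H}$ is decreasing and convex. If $H\succeq0$ is self-adjoint with $e^{-H}$ of trace class, and $K$ is bounded and self-adjoint, then $\operatorname{tr}e^{-(H+K)}\le\operatorname{tr}(e^{-H}e^{-K})$ (Golden–Thompson).

In the proofs of Theorems 2.2 and 3.2 we may assume $A\succ0$. Indeed, $A+\varepsilon I_n$ defines the same measure, and all bounds are continuous as $\varepsilon\downarrow0$.

## 2 Anisotropic Heat-Trace Ceiling

Let $Y=A\sigma+\xi$, where $\xi\sim\mathcal N(0,A)$ is independent of $\sigma\sim\mu$. As in [1, Lemma 2.1], the joint density is proportional to $\exp(-\frac12y^\top A^{-1}y+\langle y+h,\sigma\rangle)$. Given $Y=y$, the spins are therefore independent, with means and variances

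$$m_i=\tanh(y_i+h_i),\qquad v_i=1-m_i^2.$$

Put $V=\operatorname{diag}(v_i)$ and $v_S=\prod_{i\in S}v_i$. The density $p\propto e^{-U}$ of $Y$ satisfies $\nabla^2U=A^{-1}-V$. The symbol $\partial_i$ always means $\partial/\partial y_i$.

Let $E=(\mathbb R^2)^{\otimes n}$, with coordinates indexed by subsets of $[n]$. Define

$$(b_iF)_S=\mathbf 1_{i\notin S}\,F_{S\cup\{i\}},\qquad \mathcal X(C)=\sum_{i,l}C_{il}\,b_i^\top b_l,\qquad N=\mathcal X(I_n).$$

The map $\mathcal X$ preserves the semidefinite order, and $(NF)_S=|S|F_S$.

The gap proof in [1] applies Brascamp–Lieb to the conditional mean of $f$. We keep all its conditional Fourier coefficients.

**Lemma 2.1 (Conditional Fourier Lift).** *Let $0\prec A\prec I_n$. For $f\in L^2(\mu)$, set $g_S(y)=f_S(m(y))$ and $F_S=\sqrt{v_S}\,g_S$.*

(a) *The map $f\mapsto F$ is an isometry into $\mathcal H=L^2(p;E)$, and $Q(f):=\langle F,NF\rangle_{\mathcal H}\le\mathcal E_G(f,f)$.*

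(b) *For all $i$ and $S$, we have $\sqrt{v_S}\,\partial_ig_S=\sqrt{v_i}\,(b_iF)_S$.*

(c) *For $C\succ0$ and $t>0$, we have $\operatorname{tr}e^{-t\mathcal X(C)}\le\det(I_n-e^{-tC})^{-1}$.*

*Proof.* (a) Taylor expansion at $m$ gives

$$f(\sigma)=\sum_SF_S(y)\prod_{i\in S}\frac{\sigma_i-m_i}{\sqrt{v_i}}.$$

The products are orthonormal given $Y=y$, which proves the isometry. It also gives

$$\sum_{S\ni i}\int F_S^2\,p=\mathbb E\operatorname{Var}(f\mid\sigma_{-i},Y)\le\mathbb E\operatorname{Var}(f\mid\sigma_{-i}).$$

Now sum over $i$.

(b) Since $\partial_im_i=v_i$, multilinearity gives $\partial_ig_S=\mathbf 1_{i\notin S}\,v_i\,g_{S\cup\{i\}}$.

(c) Send $F\in E$ to $P(x)=\sum_SF_S\prod_{i\in S}x_i$. This is an isometry into $L^2$ of the standard Gaussian measure, and $\langle F,\mathcal X(C)F\rangle=\mathbb E[\nabla P^\top C\nabla P]$. On the whole Gaussian space this form has eigenvalues $\gamma_k(C)$. The claim follows by min–max. □

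**Theorem 2.2 (Anisotropic Gaussian Comparison).** *Let $A=J+D$ be admissible, let $h\in\mathbb R^n$, and write $\gamma_k=\gamma_k(I_n-A)$.*

(a) ***Heat-trace ceiling.*** *For every $t>0$,*

$$\operatorname{tr}e^{tL_G}\le\det\big(I_n-e^{-t(I_n-A)}\big)^{-2}.\tag{1}$$

(b) ***Eigenvalue comparison.*** *For $1\le k<2^n$,*

$$\lambda_k\ge\frac{\gamma_k}{\min\{3,\ a+\gamma_k\}}.\tag{2}$$

(c) ***Mixing from a typical configuration.*** *Let $P_t=e^{tL_G}$. If $\eta:=\sum_ie^{-2t(1-a_i)}<1$, then*

$$\sum_\sigma\mu(\sigma)\,\chi^2\big(P_t(\sigma,\cdot)\,\|\,\mu\big)\le(1-\eta)^{-2}-1.$$

*Proof.* Fix a matrix $0\prec\Theta\prec I_n$. Let $\mathcal L_S$ be the operator on $L^2(p)$ with form

$$\sqrt{v_S}\,g\ \longmapsto\ \int\nabla g^\top\Theta\nabla g\;v_S\,p,$$

and let $\mathcal L=\bigoplus_S\mathcal L_S$ on $\mathcal H$.

The function $-\ln v_i=2\ln\cosh(y_i+h_i)$ is convex. Hence the potential of $v_Sp$ has Hessian at least $A^{-1}-I_n$, for every $S$. Substituting $y=\Theta^{1/2}x$ and applying (P1), we get

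$$\lambda_k(\mathcal L_S)\ge\gamma_k(\Omega),\qquad\Omega:=\Theta^{1/2}(A^{-1}-I_n)\Theta^{1/2}.\tag{3}$$

Each $g_S$ is bounded with bounded gradient, so $F$ lies in the form domain of $\mathcal L$. By Lemma 2.1(b), $\langle F,\mathcal LF\rangle=\langle F,\mathcal X(V^{1/2}\Theta V^{1/2})F\rangle$. This gives the exact splitting

$$Q(f)=\langle F,\mathcal LF\rangle+\big\langle F,\mathcal X(I_n-V^{1/2}\Theta V^{1/2})F\big\rangle.\tag{4}$$

(a) Take $\Theta=A$, so that $\Omega=I_n-A$. The second operator in (4) depends on $y$. We move this dependence into random signs.

For $u\in[-1,1]^n$, let $\epsilon_i(y,u)=1$ if $u_i\le\sqrt{v_i(y)}$, and $\epsilon_i(y,u)=-1$ otherwise. Let $R_u$ be the orthogonal involution of $\mathcal H$ that multiplies coordinate $S$ by $\prod_{i\in S}\epsilon_i$. Set

$$K_u=R_u\,\mathcal X(I_n-A)\,R_u=\mathcal X\big(I_n-(\epsilon_iA_{il}\epsilon_l)_{i,l}\big).$$

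For uniform $u$, the signs are independent with means $\sqrt{v_i}$. Therefore

$$\mathbb E_u(\epsilon_iA_{il}\epsilon_l)_{i,l}=V^{1/2}AV^{1/2}+\operatorname{diag}(A_{ii}m_i^2)\succeq V^{1/2}AV^{1/2}.$$

Let $H_u$ be the operator on $L^2(\mu)$ with form $f\mapsto\langle F,(\mathcal L+K_u)F\rangle$. By Lemma 2.1(a) and (4), $-L_G\succeq\mathbb E_uH_u$. Applying monotonicity and convexity, then min–max, then Golden–Thompson, we obtain

$$\operatorname{tr}e^{tL_G}\le\mathbb E_u\operatorname{tr}e^{-tH_u}\le\sup_u\operatorname{tr}e^{-t(\mathcal L+K_u)}\le\sup_u\operatorname{tr}\big(e^{-t\mathcal L}e^{-tK_u}\big).$$

Since $\mathcal L$ is block diagonal, the last trace involves only the diagonal blocks of $e^{-tK_u}=R_ue^{-t\mathcal X(I_n-A)}R_u$. In those blocks the signs cancel, leaving positive constants. For every $u$, the trace thus equals

$$\sum_S\big(e^{-t\mathcal X(I_n-A)}\big)_{SS}\ \operatorname{tr}e^{-t\mathcal L_S}.$$

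By (3), each $\operatorname{tr}e^{-t\mathcal L_S}$ is at most $\det(I_n-e^{-t(I_n-A)})^{-1}$. Lemma 2.1(c) supplies the second factor in (1).

(b) Take $\Theta=\theta I_n$ with $0<\theta<1$. Since $V\preceq I_n$, (4) gives $Q(f)\ge\langle F,(\mathcal L+(1-\theta)N)F\rangle$. By (3) and min–max, $\lambda_k$ is at least the term of index $k$ in the increasing arrangement of

$$\sum_i\Big(\theta\,q_i\,\frac{1-a_i}{a_i}+(1-\theta)z_i\Big),\qquad q\in\mathbb N_0^n,\quad z\in\{0,1\}^n.\tag{5}$$

For $\theta=2/3$, the number (5) is at least $\frac13\sum_i(2q_i+z_i)(1-a_i)$. The map $(q,z)\mapsto2q+z$ is a bijection onto $\mathbb N_0^n$, so $\lambda_k\ge\gamma_k/3$.

Next take $\theta=a/(a+\gamma_k)$. Terms with $z\ne0$ are at least $1-\theta$. Terms with $z=0$ are at least $(\theta/a)\sum_iq_i(1-a_i)$, so at most $k$ of them are smaller than $\theta\gamma_k/a=1-\theta$. Hence $\lambda_k\ge1-\theta=\gamma_k/(a+\gamma_k)$.

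(c) By reversibility, the left side equals $\operatorname{tr}P_{2t}-1$. Apply (1) and the inequality $\prod_i(1-x_i)\ge1-\sum_ix_i$ for $x_i\in[0,1]$. □

At $k=1$, (2) is the known bound $1-a$. To see the effect of anisotropy, suppose that $a\le1-\delta$ and that at most $r\ge1$ eigenvalues of $A$ exceed $1/2$. Part (c) gives mixing to fixed accuracy from a $\mu$-typical configuration in time $O(\ln n+\delta^{-1}\ln(2r))$. Using only $\lambda_{\max}(A)$ would give $O(\delta^{-1}\ln n)$.

## 3 Sharp Jackson Inequality and Level-by-Level Floors

We now deform the norm of $L^2(\mu)$ so that, at infinity, it detects the degree of a polynomial. The next lemma isolates what is needed from such a deformation.

**Lemma 3.1 (Deformation Principle).** *Let $0\le a<1$, $1\le j\le n$, and $w(s)=a+(1-a)e^s$. Let $G(s)$, $s\ge0$, be a smooth family of self-adjoint operators on $L^2(\mu)$ such that:*

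(i) *$G(0)=I$, and each $G'(s)$ is positive semidefinite with kernel the constants;*

(ii) *for some $c>0$, both $G(s)$ and $G'(s)$ dominate $ce^{js}\Pi_j$ for $s\ge1$;*

(iii) *$G''-G'G^{-1}G'\preceq(a/w)\,G'$ for $s>0$.*

*Then $G'(0)\succeq j(1-a)\Pi_j$.*

*Proof.* All these operators preserve the mean-zero subspace. We work there, so that $G'$ is invertible. Fix $\rho\ne0$ in the range of $\Pi_j$, and put

$$\phi=\langle\rho,G^{-1}\rho\rangle,\qquad\psi=\langle\rho,(G')^{-1}\rho\rangle.$$

By (ii) and the formula $\langle\rho,H^{-1}\rho\rangle=\sup_f\langle\rho,f\rangle^2/\langle f,Hf\rangle$, both $\phi$ and $\psi$ are $O(e^{-js})$. Note also that $a/w=(\ln(e^s/w))'$.

With $f=G^{-1}\rho$, we have $\phi'=-\langle f,G'f\rangle$. By (iii) and Cauchy–Schwarz,

$$\phi''=2\langle G'f,G^{-1}G'f\rangle-\langle f,G''f\rangle\ge\frac{(\phi')^2}{\phi}+\frac aw\,\phi'.$$

Thus $R=-\phi'/\phi\ge0$ satisfies $R'\le(a/w)R$, so $Rwe^{-s}$ is nonincreasing. Since $we^{-s}\to1-a$, the function $R$ has a limit. This limit is at least $j$, because $\phi=O(e^{-js})$. Hence $R\ge j(1-a)e^s/w=jw'/w$, and

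$$\phi(s)\le\|\rho\|^2\,w(s)^{-j}.$$

Applying (iii) to the vector $(G')^{-1}\rho$ gives $\psi'\ge-\phi-(a/w)\psi$. Equivalently, $(\psi e^s/w)'\ge-\phi e^s/w$. Integration yields

$$\psi(0)\le\|\rho\|^2\int_0^\infty e^sw^{-j-1}\,ds=\frac{\|\rho\|^2}{j(1-a)}.$$

Finally, for any mean-zero $f$ with $\rho=\Pi_jf\neq0$, Cauchy–Schwarz gives $\|\rho\|^4=\langle\rho,f\rangle^2\le\psi(0)\langle f,G'(0)f\rangle$. The claim follows. □

**Theorem 3.2 (Sharp Jackson Inequality).** *Let $A=J+D$ be admissible, $a=\lambda_{\max}(A)$, $h\in\mathbb R^n$, and $1\le j\le n$.*

(a) ***Polynomial approximation.*** *For every $f$,*

$$\min_{P\in\mathcal P_{<j}}\mathbb E_\mu(f-P)^2\le\frac{\mathcal E_G(f,f)}{j(1-a)}.\tag{6}$$

(b) ***Level floor.*** *If $\sum_{i<j}\binom ni\le k<2^n$, then $\lambda_k\ge j(1-a)$. Thus each Glauber eigenvalue is at least $1-a$ times its value for independent spins.*

*Proof.* Part (b) follows from (a) by min–max. For (a), take the lift $F$ of Lemma 2.1, put $F^s=e^{sN/2}F$, and define

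$$\langle f,G(s)f\rangle=\|F^s\|_{\mathcal H}^2=\sum_Se^{s|S|}\int v_S\,g_S^2\,p.$$

The form $\sum_{|S|=l}\int v_Sg_S^2\,p$ has kernel exactly $\mathcal P_{<l}$. Together with the isometry, this gives (i) and (ii) of Lemma 3.1. Lemma 2.1(a) gives $G'(0)\preceq-L_G$. It remains to verify (iii).

Fix $s>0$, and let $\mathcal V_s=\{F^s:f\in L^2(\mu)\}$. The forms of $G'$ and $G''$ are $\langle F^s,NF^s\rangle$ and $\|NF^s\|^2$. The projection of $NF^s$ onto $\mathcal V_s$ has squared norm $\langle G'f,G^{-1}G'f\rangle$. Therefore

$$\langle f,(G''-G'G^{-1}G')f\rangle=\operatorname{dist}(NF^s,\mathcal V_s)^2.\tag{7}$$

We bound this distance by a vector-valued Brascamp–Lieb inequality. Such inequalities are developed in [12], and we prove the instance we need.

*Step 1: equations for $\mathcal V_s$.* Put $c_i=e^{-s/2}\sqrt{v_i}$ and

$$B_i=c_ib_i-m_ib_i^\top b_i,\qquad\mathrm d_i=\partial_i-B_i.$$

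The matrix $B_i$ depends only on $y_i$ and acts only on the $i$-th tensor factor, so the $\mathrm d_i$ commute. Lemma 2.1(b) and $\partial_i\sqrt{v_i}=-m_i\sqrt{v_i}$ give $\mathrm d_iF^s=0$ for all $i$. A smooth solution of this system is determined by its value at one point, and $\dim\mathcal V_s=2^n$. Hence $\mathcal V_s$ is the entire solution space.

*Step 2: curvature.* The formal adjoint in $\mathcal H$ is $\mathrm d_i^*=-\partial_i+\partial_iU-B_i^\top$. Thus

$$[\mathrm d_l,\mathrm d_i^*]=\partial_i\partial_lU+\delta_{il}\big([B_i,B_i^\top]-\partial_iB_i-\partial_iB_i^\top\big).$$

On the $i$-th factor, dropping the index,

$$B=\begin{pmatrix}0&c\\0&-m\end{pmatrix},\quad[B,B^\top]=\begin{pmatrix}c^2&-mc\\-mc&-c^2\end{pmatrix},\quad-\partial B-\partial B^\top=\begin{pmatrix}0&mc\\mc&2v\end{pmatrix}.$$

The off-diagonal entries cancel. Since $\nabla^2U=A^{-1}-V$, we obtain

$$[\mathrm d_l,\mathrm d_i^*]=(A^{-1})_{il}+\delta_{il}(1-e^{-s})\,v_i\,(2b_i^\top b_i-I).$$

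As a block matrix, this is at least $\kappa I$, where $\kappa:=a^{-1}-1+e^{-s}=e^{-s}w/a$. Let $\Box=\sum_i\mathrm d_i^*\mathrm d_i$. For $\Phi\in C_c^\infty(\mathbb R^n;E)$,

$$\|\Box\Phi\|^2=\sum_{i,l}\|\mathrm d_i\mathrm d_l\Phi\|^2+\sum_{i,l}\big\langle[\mathrm d_l,\mathrm d_i^*]\mathrm d_i\Phi,\mathrm d_l\Phi\big\rangle\ge\kappa\langle\Phi,\Box\Phi\rangle.\tag{8}$$

*Step 3: the distance bound.* The operator $\Box$ is essentially self-adjoint on $C_c^\infty$. To see this, let $\Phi\in\mathcal H$ solve $(\Box+1)\Phi=0$ weakly. It is smooth by elliptic regularity. Testing against $\zeta^2\Phi$, with $\zeta$ a smooth cutoff, gives

$$\sum_i\|\mathrm d_i(\zeta\Phi)\|^2+\|\zeta\Phi\|^2=\big\||\nabla\zeta|\,\Phi\big\|^2.$$

Letting $\zeta\to1$ with $\|\nabla\zeta\|_\infty\to0$ shows that $\Phi=0$.

Hence (8) extends to the closure of $\Box$, whose spectrum lies in $\{0\}\cup[\kappa,\infty)$. Its kernel lies in $\mathcal V_s$, by elliptic regularity and Step 1. For $\Phi$ in the form domain, it follows that

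$$\operatorname{dist}(\Phi,\mathcal V_s)^2\le\kappa^{-1}\sum_i\|\mathrm d_i\Phi\|^2.$$

This applies to $\Phi=NF^s$, which is bounded with bounded derivatives. Since $[b_i,N]=b_i$, we have $\mathrm d_i(NF^s)=-c_ib_iF^s$. Using $c_i^2\le e^{-s}$, we conclude that

$$\operatorname{dist}(NF^s,\mathcal V_s)^2\le\frac{e^{-s}}\kappa\langle F^s,NF^s\rangle=\frac aw\langle f,G'f\rangle.$$

By (7), this is (iii), and Lemma 3.1 proves (6). □

## 4 Jackson Inequality under a One-Sided Condition

Take $\operatorname{diag}(J)=0$, and let $T_{il}=\tanh J_{il}$. The condition $\lambda_{\max}(T)<1$ is implied by admissibility [6] and places no bound on the negative spectrum. We now use a different deformation, built from the product weights of [6]. The two-site computation below is a discrete Bochner argument in the spirit of [13].

Write $\ell_i=h_i+(J\sigma)_i$ and $f_i=f_{\{i\}}$. Then $\mathcal E_G(f,f)=\sum_i\mathbb E_\mu[\operatorname{sech}^2(\ell_i)f_i^2]$. Define the larger form

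$$\mathcal D(f)=\sum_i\Big(\prod_l\cosh J_{il}\Big)\,\mathbb E_\mu\big[\operatorname{sech}(\ell_i)\,f_i^2\big].$$

**Theorem 4.1 (One-Sided Jackson Inequality).** *Suppose $\operatorname{diag}(J)=0$ and $\alpha:=\lambda_{\max}(T)<1$. Put $\Lambda=\max_i\sum_lJ_{il}^2$. For every $h$, every $f$, and $1\le j\le n$,*

$$\min_{P\in\mathcal P_{<j}}\mathbb E_\mu(f-P)^2\le\frac{\mathcal D(f)}{j(1-\alpha)}\le\frac{e^{\Lambda/2}}{j(1-\alpha)}\sum_i\mathbb E_\mu f_i^2.\tag{9}$$

*Proof.* The second inequality follows from $\cosh x\le e^{x^2/2}$. For the first, note that $\alpha\ge0$ because $\operatorname{tr}T=0$. We apply Lemma 3.1 with $a=\alpha$.

*Step 1: the deformation.* Put $r=e^s-1$, so that $w=1+(1-\alpha)r$. For $\tau\in\{-1,0,1\}^n$, let $S(\tau)$ be its zero set, and in this proof write $N(\tau)=|S(\tau)|$. Define

$$\nu(\tau)=Z^{-1}(2r)^{N(\tau)}e^{\langle h,\tau\rangle}\prod_{i<l}(1+T_{il}\tau_i\tau_l),$$

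where $Z$ is chosen so that $\nu=\mu$ on $\{-1,+1\}^n$. Set

$$F(\tau)=f_{S(\tau)}(\tau),\qquad\langle f,G(s)f\rangle=\sum_\tau\nu(\tau)F(\tau)^2.$$

This is a polynomial in $r$ with constant term $\|f\|^2$. The coefficient of $r^l$ is a nonnegative form with kernel $\mathcal P_{<l}$, so (i) and (ii) hold. The identity $1\pm T_{il}\sigma_l=e^{\pm J_{il}\sigma_l}/\cosh J_{il}$ shows that the coefficient of $r$ is $\mathcal D(f)$. Hence $\mathcal D$ is the form of $G'(0)$.

Fix $s>0$. Let $o(\pm1)=\pm\frac12$ and $o(0)=-1$, and define

$$(\mathrm d_i\Phi)(\tau_{-i})=\sum_{\tau_i}o(\tau_i)\Phi(\tau).$$

The common kernel $\mathcal V$ of the $\mathrm d_i$ consists exactly of the lifts $F$. Let $\nu_i^0,\nu_i^+,\nu_i^-$ denote $\nu$ with $\tau_i$ set to $0,+1,-1$.

*Step 2: the distance bound.* Let $\Psi$ be the component of $NF$ orthogonal to $\mathcal V$ in $L^2(\nu)$. The symmetric matrix $\sum_i\mathrm d_i^\top\nu_i^0\mathrm d_i$ has kernel $\mathcal V$, so $\nu\Psi$ is in its range. Thus, for some function $\Xi$,

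$$\nu\Psi=\sum_i\omega_i,\qquad\omega_i(\tau)=o(\tau_i)\beta_i(\tau_{-i}),\qquad\beta_i=\nu_i^0\,\mathrm d_i\Xi.$$

Fix $i\ne l$ and all the other coordinates. Then $\nu=\pi_i(\tau_i)\pi_l(\tau_l)(1+T_{il}\tau_i\tau_l)$ for positive functions $\pi_i,\pi_l$. In particular $\nu_i^0=\pi_i(0)\pi_l(\tau_l)$, and similarly for $\nu_l^0$. Therefore

$$\sum_{\tau_i,\tau_l}\frac{(1+T_{il}\tau_i\tau_l)\,\omega_i\omega_l}{\nu}=\pi_i(0)\pi_l(0)\,(\mathrm d_i\mathrm d_l\Xi)^2\ge0.$$

Expanding $\|\Psi\|_\nu^2$ and using $T\preceq\alpha I_n$, we get

$$\|\Psi\|_\nu^2\ge\sum_\tau\frac1\nu\Big(\sum_i\omega_i^2-\sum_{i,l}T_{il}(\tau_i\omega_i)(\tau_l\omega_l)\Big)\ge\sum_i\sum_{\tau_{-i}}\beta_i^2\Big(\frac1{\nu_i^0}+\frac{1-\alpha}4\Big(\frac1{\nu_i^+}+\frac1{\nu_i^-}\Big)\Big).$$

Since $\nu_i^+\nu_i^-\le(\nu_i^0/2r)^2$, the AM–GM inequality shows that the coefficient of $\beta_i^2$ is at least $w/\nu_i^0$.

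Also $\mathrm d_i(NF)=-F|_{\tau_i=0}$. By Cauchy–Schwarz,

$$\|\Psi\|_\nu^2=\sum_i\sum_{\tau_{-i}}\beta_i\,\mathrm d_i(NF)\le w^{-1/2}\|\Psi\|_\nu\,\langle F,NF\rangle_\nu^{1/2}.$$

Hence $\|\Psi\|_\nu^2\le\langle F,NF\rangle_\nu/w$.

*Step 3: condition (iii).* Put $q=e^s/r$, so that $q'=-q/r$. The forms of $G'$ and $G''$ are $q\langle F,NF\rangle_\nu$ and $q^2\|NF\|_\nu^2-(q/r)\langle F,NF\rangle_\nu$. As in (7),

$$\langle f,(G''-G'G^{-1}G')f\rangle=q^2\|\Psi\|_\nu^2-\frac{\langle f,G'f\rangle}r\le\Big(\frac qw-\frac1r\Big)\langle f,G'f\rangle=\frac\alpha w\langle f,G'f\rangle.$$

Lemma 3.1 now gives (9). □

For example, take the Sherrington–Kirkpatrick model with $J_{il}\sim\mathcal N(0,\beta^2/n)$ and $\beta<1/2$. With high probability, $\alpha=2\beta+o(1)$ [6] and $\Lambda=\beta^2+o(1)$. In every external field, a function with $\sum_i\mathbb E_\mu f_i^2\le K$ is then approximated to squared error $\varepsilon$ by a polynomial of degree $O_\beta(K/\varepsilon)$.

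## 5 Sharpness and Explicit Benchmarks

Fix $1>a_1\ge\dots\ge a_r\ge0$. Let $A_M$ be block diagonal, with $M\times M$ blocks $(a_l/M)\mathbf 1\mathbf 1^\top$, and take $h=0$. This admissible matrix describes $r$ independent Curie–Weiss systems.

**Theorem 5.1 (Curie–Weiss Benchmarks).**

(a) ***Gaussian eigenvalues.*** *For $k\le r$, the number $\gamma_k=\gamma_k(I-A_M)$ does not depend on $M$, and $\limsup_{M\to\infty}\lambda_k\le\gamma_k$.*

(b) ***Optimality at every level.*** *Let $j\ge1$, $a\in(0,1)$ and $\varepsilon>0$. Some model of this form has $\lambda_{\max}(A_M)=a$ and $\lambda_k\le j(1-a)+\varepsilon$ at $k=\sum_{i<j}\binom ni$. Hence neither constant in Theorem 3.2 can be improved uniformly in $n$.*

*Proof.* (a) Let $C=\operatorname{diag}(1-a_1,\dots,1-a_r)$. Since $k\le r$, we have $\gamma_k(C)\le1$. The remaining eigenvalues of $I-A_M$ equal $1$, so $\gamma_k=\gamma_k(C)$.

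Let $X_l$ be the spin sum of block $l$ divided by $\sqrt M$. The Curie–Weiss central limit theorem [14] gives $X\Rightarrow X_\infty\sim\mathcal N(0,C^{-1})$. All moments converge, because $X$ is sub-Gaussian uniformly in $M$ [1, Theorem 2.2].

Let $f=P(X)$ for a fixed polynomial $P$. For $i$ in block $l$, we have $|\ell_i|\le(|X_l|+1)/\sqrt M$. Moreover, $\sqrt Mf_i$ differs from $(\partial P/\partial x_l)(X)$ by at most $M^{-1/2}$ times a fixed polynomial in $|X|$. Consequently,

$$\mathbb E_\mu f^2\to\mathbb EP(X_\infty)^2,\qquad\mathcal E_G(f,f)\to\mathbb E|\nabla P(X_\infty)|^2.$$

Apply min–max to the span of the first $k+1$ Hermite eigenfunctions of the limiting form.

(b) By (a), we can fix $M$ so that one block with parameter $a$ has gap at most $1-a+\varepsilon/j$. Take $r$ copies, so that $n=rM$. Multiplying gap eigenfunctions from $j$ distinct blocks gives $\binom rj$ orthogonal eigenfunctions, each with eigenvalue at most $j(1-a)+\varepsilon$. For large $r$, their number exceeds $\sum_{i<j}\binom{rM}i=O(r^{j-1})$. □

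## 6 Discussion and Open Directions

For admissible shifts, the matrix $I_n-A$ that bounds the covariance and the free energy in [1] also bounds the whole relaxation spectrum. The heat-bath Jackson constant is exact, but three questions remain.

1. **The exponent in the heat trace.** The square in (1) arises because the lift counts excitations of the field and of the spins separately. For $A=0$ the trace is $(1+e^{-t})^n$, so the exponent $2$ cannot be lowered below $1$. We do not know whether $1$ suffices.
2. **Constant one in the eigenvalue comparison.** By Theorems 2.2 and 5.1, the best universal constant in $\lambda_k\ge c\,\gamma_k(I_n-A)$ lies in $[1/3,1]$. The value $1$ would be an exact discrete analogue of Milman's theorem.
3. **Heat-bath dynamics under the one-sided condition.** For $j=1$, the form $\mathcal D$ in (9) can be replaced by $\mathcal E_G$ [6]. Our argument does not give this for $j\ge2$.
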